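# Immiseration and Survival in Finite Economies with Patient, Privately Informed Agents

Claude

*Autonomous unpublished manuscript*

**Abstract**

Efficient insurance of private taste shocks impoverishes almost everyone in the standard continuum economy. This paper determines how many agents are impoverished when the population is finite. Agents with common CRRA preferences share a fixed endowment and publicly report i.i.d. shocks with finite support. From risk aversion and the shock distribution we construct a number $k^*\in\{1,2,\dots,\infty\}$. Apart from a borderline case, exactly $\min\{I,k^*\}$ of $I$ sufficiently patient agents survive. With two equally likely shocks, all of them survive if relative risk aversion is below two, and only one survives if it is above two.

*JEL codes:* C61, D31, D82, D86.

*Keywords:* Dynamic Contracts, Duality, Immiseration, Pareto Weights.

## 1 Introduction

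Dual recursive methods summarize the history of an incentive problem by a vector of Pareto weights. Messner, Pavoni, and Sleet (2012) develop these methods for a finite set of agents, and they end by asking what the law of motion of the weights implies for the long run. With hidden information and common discounting, weights are martingales. When incentive constraints keep binding, a positive weight must then converge to zero. In a principal-agent problem, or in the continuum economy of Atkeson and Lucas (1992), consumption follows the weight down. This is the immiseration result.

The argument does not settle what happens when finitely many agents share an endowment. All weights still converge to zero, but consumption depends only on their ratios, and the ratios are not martingales. This paper finds the long run behavior of such an economy. It shows that the planner need not immiserate anyone, even though there is no social discounting, no participation constraint, and no date at which incentive constraints stop binding.

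The reason is that the logarithm of a martingale falls at a rate of about half its variance. The agent whose weight is more volatile therefore loses ground. In a continuum economy with constant relative risk aversion (CRRA), all weights are equally volatile. In a finite economy a rich agent's report moves the shadow price of resources, so her incentive problem differs from that of a poor agent. If her weight has to be more volatile than his, relative weights revert to the mean.

We study $I$ agents with common CRRA utility and finitely many i.i.d. taste shocks. Reports are made public after each period. An agent is *immiserated* if her consumption converges to zero, and *survives* otherwise. Theorem 1 identifies a number $k^*$ that depends only on risk aversion and the shock distribution. Excluding a borderline equality, and for all discount factors close enough to one, exactly $\min\{I,k^*\}$ agents survive almost surely. The others are immiserated at an exponential rate, while the survivors take turns consuming nearly everything. When all survive, consumption does not tend to zero in probability either, and there is a stationary distribution with no mass at zero consumption.

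The values $k^*=1$, $k^*=2$ and $k^*=\infty$ all occur. In particular, $k^*=\infty$ for two equally likely shocks and risk aversion below two. It is also infinite for log utility and a sufficiently fine uniform grid of shocks. In these economies no finite population of sufficiently patient agents contains an immiserated member. For a two agent example we find the exact discount factor at which the outcome switches. It is below $1/2$.

The main difficulty is that the long run is decided near the boundary of the state space, where poor agents hardly affect the planner's value. Approximations of that value say little about their weights. We instead follow the gradient of the value function through dual value iteration, measuring each agent's error on her own scale. This yields an expansion of the optimal weight dynamics that is uniform over the whole state space.

Section 2 gives the two agent example. Section 3 describes the economy and Section 4 its dual recursion. Section 5 proves the main result and Section 6 applies it. Remaining proofs are in the appendix.

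### 1.1 Related literature

Immiseration results go back to Green (1987), Thomas and Worrall (1990) and Atkeson and Lucas (1992). Bloedel, Krishna, and Leukhina (2025) extend them to persistent shocks. Known ways of avoiding immiseration include a lower bound on promises (Atkeson and Lucas, 1995), a more patient planner (Farhi and Werning, 2007) and linear utility (Olszewski and Safronov, 2020).

The closest work concerns small groups. Wang (1995) obtains a nondegenerate long run distribution of utilities for two agents with private endowments. Zhao (2007) shows that marginal utility ratios can be submartingales under two-sided moral hazard. Carrasco, Fuchs, and Fukuda (2019) derive long run dictatorship in a two player framework that includes insurance problems. Espino, Kozlowski, and Sánchez (2018) find that bilateral insurance leads to immiseration or, with capital accumulation, to approximate equality. In the economy studied here neither outcome is inevitable. We know of no earlier result that determines the number of survivors.

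The dual recursion comes from Marcet and Marimon (2019), Messner, Pavoni, and Sleet (2012) and Pavoni, Sleet, and Messner (2018). We prove directly what we need from it. The leading term of our expansion is an expected externality payment (d'Aspremont and Gérard-Varet, 1979) made in continuation utility, as in Fudenberg, Levine, and Maskin (1994). Deciding survival from average growth rates on the boundary is the method of stochastic persistence theory; see Schreiber, Benaïm, and Atchadé (2011), Benaïm (2018) and Hening and Nguyen (2018). Section 5.2 adapts that method. Related mechanisms appear in Banner, Fernholz, and Karatzas (2005) and Borovička (2020).

## 2 A Simple Example

Two agents with log utility and discount factor $\delta$ share one unit of a good in each period. Each privately observes a multiplicative taste shock, equal to $1-d$ or $1+d$ with equal probabilities. Shocks are independent across agents and dates. A planner maximizes a weighted sum of utilities subject to truthful reporting.

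The optimal plan takes the following form. Agent $i$ enters the period with a weight $\mu_i$, and the planner chooses a number $\omega_i>0$. Let $\tilde d_i=d-(1-d)\omega_i$. After a low report, the agent's claim on current output is $\mu_i(1-\tilde d_i)$ and her next weight is $\mu_i(1+\omega_i)$. After a high report both signs are reversed. Output is divided in proportion to claims. Each weight is a martingale, but the expected change in $\log(\mu_1/\mu_2)$ is
$$\tfrac12\log\frac{1-\omega_1^2}{1-\omega_2^2}.\tag{1}$$

As $\mu_1/\mu_2\to0$, the poor agent's $\omega_1$ and the rich agent's $\omega_2$ converge to the solutions $\omega_P$ and $\omega_R$ of, respectively,
$$\delta\operatorname{artanh}\omega=(1-\delta)(1-d)\operatorname{artanh}\tilde d,\qquad \frac{\delta\,\omega}{1-\omega^2}=\frac{(1-\delta)(1-d)\,\tilde d}{1-\tilde d^2}.\tag{2}$$
The equations differ because the poor agent's utility is logarithmic in his own consumption, while the rich agent's utility is nearly linear in it. By (1), the poor agent tends to recover if $\omega_R>\omega_P$.

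**Proposition 1.** *Let $0<d<1/2$ and $\delta^*=(1-d)/(2-d)$, and let initial weights be positive.*

*(i) If $\delta>\delta^*$, then for both agents $\limsup_t c_{i,t}=1$ almost surely, and $\sup_tE[c_{i,t}^{-\alpha}]<\infty$ for some $\alpha>0$.*

*(ii) If $\delta<\delta^*$, then almost surely one agent is immiserated.*

*Proof.* See Appendix A. □

## 3 Incentive-constrained economies

There are $I\ge2$ agents and dates $t=0,1,\dots$. In each period agent $i$ privately draws $s_i\in\{1,\dots,S\}$, where $S\geq2$. Shock $l$ has probability $Q_l>0$ and gives the taste $\theta_l$, with $0<\theta_1<\dots<\theta_S$. Draws are independent across agents and dates. The period payoff is $\theta_{s_i}u(c_i)$, where $u(c)=c^{1-\gamma}/(1-\gamma)$ with $\gamma>0$, and $u=\log$ if $\gamma=1$. The discount factor is $\delta\in(0,1)$. Throughout,
$$a=1/\gamma,\qquad\varepsilon=1-\delta .$$

Agents report simultaneously, and the reports then become public. A *plan* specifies consumption $c_i(h,s)\ge0$, with $\sum_ic_i(h,s)\le1$, for each history of reports $h$ and current profile $s$. Let $U_i(h)$ be agent $i$'s expected discounted payoff from $h$ under truthful reporting, multiplied by $\varepsilon$. We restrict attention to plans with finite payoffs. Put
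$$\bar y_i(l)=E[u(c_i(h,s))\mid s_i=l],\qquad \bar U_i(l)=E[U_i(h,s)\mid s_i=l].$$

**Definition 1.** A plan is *incentive-compatible* if, for all $h$, $i$, $l$ and $l'$,
$$\varepsilon\theta_l\big(\bar y_i(l)-\bar y_i(l')\big)+\delta\big(\bar U_i(l)-\bar U_i(l')\big)\ge0.\tag{3}$$

Let $G_{i,l}(h)$ denote the left side of (3) when $l'=l+1$. If all $G_{i,l}(h)$ are zero and each $\bar y_i$ is nondecreasing, adding adjacent constraints gives all of (3).

Given initial weights $\mu_0\in\mathbb R^I_{++}$, the planner solves
$$\max\ \mu_0\cdot U(\emptyset)\quad\text{over incentive-compatible plans.}\tag{4}$$

## 4 The dual recursion

### 4.1 The Bellman operator

Attach the multiplier $\mu_i\eta_{i,l}$ to $G_{i,l}$, and set $\eta_{i,0}=\eta_{i,S}=0$. Define
$$r_{i,l}=\theta_l+\frac{\theta_l\eta_{i,l}-\theta_{l-1}\eta_{i,l-1}}{Q_l},\qquad z_{i,l}=1+\frac{\eta_{i,l}-\eta_{i,l-1}}{Q_l}.$$
The weights on current and future utility are $\rho_i=\mu_ir_{i,s_i}$ and $\mu_i'=\mu_iz_{i,s_i}$. Collecting terms shows that, for any plan,
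$$\mu\cdot U(h)+\sum_{i,l}\mu_i\eta_{i,l}G_{i,l}(h)=E\big[\varepsilon\rho\cdot u(c(h,s))+\delta\mu'\cdot U(h,s)\big].\tag{5}$$
The factors $z_{i,s_i}$ are independent across agents and have mean one. Also $E[r_{i,s_i}]=E[\theta_{s_i}]$.

Let $\nu(\rho)=\max\{\sum_i\rho_iu(c_i):\sum_ic_i\le1\}$. The unique maximizer and its utilities are
$$c_i(\rho)=\frac{\rho_i^a}{\sum_j\rho_j^a},\qquad y_i(\rho)=u(c_i(\rho))=\frac{\partial\nu}{\partial\rho_i}.$$
Write $\theta\mu$ for the random vector $(\theta_{s_i}\mu_i)_i$. The full information value is $\overline V(\mu)=E\nu(\theta\mu)$. Its gradient $W$ has components $W_i(\mu)=E[\theta_{s_i}y_i(\theta\mu)]$.

**Definition 2.** Let $\mathcal N$ be the set of $\eta$ for which all $r_{i,l}$ and $z_{i,l}$ are positive. The dual Bellman operator is
$$\mathscr D(V)(\mu)=\inf_{\eta\in\mathcal N}E[\varepsilon\nu(\rho)+\delta V(\mu')].$$

Signs of the multipliers are left free here and checked later. The first order conditions are
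$$\varepsilon\theta_l\big(\bar y_i(l)-\bar y_i(l+1)\big)+\delta\big(\bar U_i(l)-\bar U_i(l+1)\big)=0,\tag{6}$$
where the bars now denote conditional expectations of $y_i(\rho)$ and of the $i$-th component of $\nabla V(\mu')$.

Suppose $V$ is convex, $C^1$ and homogeneous of degree one, and that (6) has a solution in $\mathcal N$ at every $\mu$. The minimand is jointly convex in $\mu$ and the multipliers $\mu_i\eta_{i,l}$. Hence the solution attains the infimum and $\mathscr D(V)$ is convex. Holding those multipliers fixed gives a differentiable local majorant that touches $\mathscr D(V)$ at $\mu$. So $\mathscr D(V)$ has the same three properties as $V$, and
$$\nabla\mathscr D(V)(\mu)=E[\varepsilon\,\theta y(\rho)+\delta\nabla V(\mu')].\tag{7}$$

### 4.2 Recovering the optimal plan

Let $V_n=\mathscr D^n(\overline V)$.

**Proposition 2.** *Let $M\subset\mathcal N$ be compact and suppose that:*

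*(a) for some $q\in(0,1]$ with $q\ge1-a$, we have $\delta E[z_{i,s_i}^{-q}]<1$ for all $i$ and all $\eta\in M$;*

*(b) for all $n$ and $\mu$, (6) with $V=V_n$ has a solution $\eta^n(\mu)\in M$;*

*(c) every limit of $\eta^{n_j}(\mu^j)$, with $n_j\to\infty$ and $\mu^j\to\mu\in\mathbb R^I_{++}$, is nonnegative and makes each $r_{i,l}$ nondecreasing in $l$.*

*Then (4) has a unique solution, and all $G_{i,l}$ vanish at it. The solution is $c_t=c(\rho_t)$, where $\rho_t$ and $\mu_{t+1}$ are generated from $\mu_t$ by multipliers $\eta^*(\mu_t)$. The function $\eta^*$ is continuous and homogeneous of degree zero, and $\eta^*(\mu)$ is one of the limits in (c).*

*Proof.* See Appendix A. □

Under these conditions the *shares* $m_i=\mu_i/\sum_j\mu_j$ form a Feller Markov chain on the interior of the simplex $\Delta$. The ratio $c_{i,t}/m_{i,t}^a$ is bounded above and away from zero. It therefore suffices to study shares.

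## 5 Survival

In this section $b$, $C$ and the constants in $O(\cdot)$ are positive and independent of $\mu$ and $\delta$. Their values may change from line to line. The symbol $\partial_i$ denotes the derivative with respect to the *logarithm* of the $i$-th argument.

### 5.1 The weights of patient agents

For a positive continuous function $\kappa$ on $[\theta_1,\theta_S]$, define $\tau[\kappa]\in\mathbb R^S$ and $\sigma[\kappa]>0$ by
$$\tau_l-\tau_{l+1}=\frac{\theta_l\int_{\theta_l}^{\theta_{l+1}}\kappa(v)\,dv/v}{\sum_{l'}Q_{l'}\theta_{l'}\kappa(\theta_{l'})},\qquad\sum_lQ_l\tau_l=0,\qquad\sigma^2=\sum_lQ_l\tau_l^2.\tag{8}$$
Both are unchanged when $\kappa$ is multiplied by a positive constant. Let $\tau_i(\mu)$ and $\sigma_i(\mu)$ be their values at
$$\kappa_{i,\mu}(v)=v^{a-1}E\big[X(v^a+X)^{\gamma-2}\big],\qquad X=\sum_{j\ne i}(\theta_{s_j}\mu_j/\mu_i)^a.\tag{9}$$
The quantity $a\kappa_{i,\mu}(v)$ is the expectation of $\partial_iy_i$ under full information when agent $i$ has taste $v$. So, up to the factor $a$, the numerator in (8) is her gain from overstating her shock by one step. The denominator converts that gain into a proportional change in her weight.

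**Proposition 3.** *For all $\delta$ close enough to one, Proposition 2 applies and the optimal multipliers satisfy, uniformly on $\mathbb R^I_{++}$,*
$$z_{i,l}=1+\varepsilon\tau_{i,l}(\mu)+O(\varepsilon^2).\tag{10}$$

*Proof. Step 1: scales.* Call a smooth function *regular* if it is bounded and each of its logarithmic derivatives is bounded. We have
$$\partial_iy_i=a\,c_i^{1-\gamma}(1-c_i),\qquad\partial_jy_i=-\frac{c_j}{1-c_i}\,\partial_iy_i\quad(j\ne i).$$
The functions $c_j$ and $c_j/(1-c_i)$ are regular, and hence so are the logarithmic derivatives of $\log\partial_iy_i$. Define agent $i$'s scale by $J_i=\partial_iW_i>0$. It follows that every logarithmic derivative of positive order of $y_i(\theta\mu)$, $W_i$ or $J_i$ equals $J_i$ times a regular function.

In particular, $\tau_{i,l}-\tau_{i,l+1}$ is regular and bounded away from zero. For $1\le l<S$, so is the positive function
$$\xi^\circ_{i,l}(\mu)=\sum_{l'\le l}Q_{l'}\tau_{i,l'}(\mu).$$

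Write $\eta=\varepsilon\xi$, with $\xi$ in a bounded set, and $z=1+\varepsilon\zeta$. Then $\zeta$ is linear in $\xi$, and $\xi^\circ$ corresponds to $\zeta=\tau$. Since $E\mu'=\mu$, Taylor's theorem gives
$$E[\theta_{s_i}y_i(\rho)]=W_i+\varepsilon A_i(\mu,\xi)+O(\varepsilon^2J_i),\qquad EW_i(\mu')=W_i+\varepsilon^2B_i(\mu,\xi)+O(\varepsilon^3J_i).$$
Here $A_i$ is linear and $B_i$ is quadratic in $\xi$. Their coefficients do not depend on $\varepsilon$, and each is $J_i$ times a regular function. Put
$$g_i(\mu)=(A_i+B_i)(\mu,\xi^\circ(\mu)).$$
Then $g_i/J_i$ is regular. Let $L=1+\sup_\mu|(g_i/J_i)_i|$, where $|\cdot|$ is the Euclidean norm.

Let $V$ be convex, $C^1$ and homogeneous of degree one. Define its *error* $e$ by
$$\partial V/\partial\mu_i=W_i+\varepsilon g_i+J_ie_i,$$
and let $\|e\|=\sup_\mu|e(\mu)|$. Assume $\|e\|\le L\varepsilon$. This holds for $V=\overline V$.

*Step 2: multipliers.* Conditional on $s_i=l$, the other agents' weight changes have mean zero. Hence
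$$E[W_i(\mu')\mid s_i=l]=W_i+\varepsilon J_i\zeta_{i,l}+O(\varepsilon^2J_i).$$
Also $\theta_l(\bar y_i(l+1)-\bar y_i(l))=J_i(\tau_{i,l}-\tau_{i,l+1})+O(\varepsilon J_i)$. Let
$$D_{i,l}=(\zeta_{i,l}-\zeta_{i,l+1})-(\tau_{i,l}-\tau_{i,l+1}).$$
The array $D$ is an invertible linear function of $\xi-\xi^\circ$. After division by $\varepsilon\delta J_i$, (6) reads
$$D_{i,l}=\frac{E[e_i(\mu')\mid s_i=l+1]-E[e_i(\mu')\mid s_i=l]}{\varepsilon}+O(\varepsilon).$$
For small $\varepsilon$, the right side maps the cube $\max|D_{i,l}|\le2L+1$ continuously into itself. Brouwer's theorem gives a solution. At this solution put $\bar e=Ee(\mu')$ and $w=(E|e(\mu')-\bar e|^2)^{1/2}$. The last display implies
$$|\xi-\xi^\circ|\le C(\varepsilon+w/\varepsilon).\tag{11}$$

*Step 3: the new error.* Let $e^+$ be the error of $\mathscr D(V)$. Insert the expansions of Step 1 into (7), and use $Eg_i(\mu')=g_i+O(\varepsilon^2J_i)$. This gives
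$$e_i^+(\mu)=\delta E\Big[\frac{J_i(\mu')}{J_i(\mu)}e_i(\mu')\Big]+\varepsilon^2\,\frac{(A_i+B_i)(\mu,\xi)-g_i(\mu)}{J_i(\mu)}+O(\varepsilon^3).$$
The ratio $J_i(\mu')/J_i(\mu)$ has mean $1+O(\varepsilon^2)$ and standard deviation $O(\varepsilon)$. So the expectation equals $\bar e_i+O(\varepsilon w+\varepsilon^3)$. By (11), the second term is $O(\varepsilon w+\varepsilon^3)$. Since $|\bar e|^2+w^2\le\|e\|^2$, the Cauchy–Schwarz inequality yields
$$|e^+(\mu)|\le\delta|\bar e|+C\varepsilon w+C\varepsilon^3\le(\delta^2+C^2\varepsilon^2)^{1/2}\|e\|+C\varepsilon^3.$$
For small $\varepsilon$, therefore,
$$\|e^+\|\le(1-\varepsilon/2)\|e\|+C\varepsilon^3\le L\varepsilon.$$

*Step 4: iteration.* By induction, Steps 2 and 3 apply to every $V_n$. The errors $e^n$ of these functions satisfy $\limsup_n\|e^n\|\le2C\varepsilon^2$. All the multipliers lie in a ball $M$ of radius $O(\varepsilon)$ about zero. On $M$,
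$$\delta E[1/z_{i,s_i}]\le(1-\varepsilon)(1+C\varepsilon^2)<1.$$
This verifies (a) and (b) of Proposition 2. By (11), each limit in (c) equals $\varepsilon\xi^\circ(\mu)+O(\varepsilon^2)$. For small $\varepsilon$ it is positive and makes $r_{i,l}$ increasing in $l$. This verifies (c) and gives (10). □

Two volatilities are of special importance, those of a very poor and of a very rich agent:
$$\sigma_P=\sigma[v^{a-1}],\qquad\sigma_R=\sigma[v^{-a}].$$
In (9), $X\to\infty$ as $m_i\to0$ and $X\to0$ as $m_i\to1$, uniformly in the other shares and the shocks. So $\sigma_i$ extends continuously to the closed simplex. It equals $\sigma_P$ where $m_i=0$ and $\sigma_R$ where $m_i=1$. On a face where only $k\ge2$ agents have positive shares, their volatilities are those of the $k$ agent economy.

### 5.2 The number of survivors

Define
$$\mathcal L=\frac12\sum_i\sigma_i^2\mu_i^2\frac{\partial^2}{\partial\mu_i^2}.$$
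Call $\varphi$ *tame* if it is smooth and homogeneous of degree zero, and each of its logarithmic derivatives of positive order is bounded. The $z_{i,s_i}$ are independent with mean one. So (10) implies, for tame $\varphi$ and $\alpha\in(0,1]$,
$$Ee^{\alpha\varphi(\mu')}=e^{\alpha\varphi(\mu)}\big(1+\alpha\varepsilon^2\mathcal L\varphi(\mu)+O(\alpha^2\varepsilon^2+\varepsilon^3)\big).\tag{12}$$

Consider $\mathcal L$ in an economy with $k\ge2$ agents. In the coordinates $\log(\mu_i/\mu_k)$ it generates a uniformly elliptic diffusion on $\mathbb R^{k-1}$. The coefficients are smooth and bounded, with bounded derivatives. We use two standard facts about such diffusions.

- There is at most one invariant probability (Khasminskii, 2012, Chapter 4).
- A probability $\pi$ is invariant if and only if $\int\mathcal Lf\,d\pi=0$ for all smooth $f$ with compact support (Ethier and Kurtz, 1986, Section 4.9).

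Denote the invariant probability by $\pi_k$ when it exists, and regard it as a distribution of shares. Multiplying a tame $\varphi$ by smooth cutoffs at radius $n\to\infty$ and using dominated convergence gives $\int\mathcal L\varphi\,d\pi_k=0$.

Let $\Lambda=\sum_j\sigma_j^2m_j^2$. Since $2\mathcal L\log m_i=\Lambda-\sigma_i^2$, we may define
$$\lambda_k=\int\Lambda\,d\pi_k=\int\sigma_i^2\,d\pi_k\qquad(i=1,\dots,k).\tag{13}$$
For $k=1$, let $\pi_1$ be the point mass and $\lambda_1=\sigma_R^2$. To leading order, $\varepsilon^2\lambda_k/2$ is the rate at which the weights of a stationary group of $k$ agents decay. The weight of a negligible outsider decays at rate $\varepsilon^2\sigma_P^2/2$.

**Definition 3.** Let $k^*$ be the least $k\ge1$ for which $\pi_k$ exists and $\lambda_k\le\sigma_P^2$. If there is none, let $k^*=\infty$. Put $K=\min\{I,k^*\}$.

The number $k^*$ depends only on $(\gamma,\theta,Q)$.

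**Assumption 1.** *If $k^*<I$, then $\lambda_{k^*}\neq\sigma_P^2$.*

For a set $F$ of $k$ agents, let $\pi_F$ be the copy of $\pi_k$ on the face of $\Delta$ where exactly the members of $F$ have positive shares. Under $\pi_F$, the mean of $\Lambda$ is $\lambda_k$. The mean of $\sigma_i^2$ is $\lambda_k$ for $i\in F$ and $\sigma_P^2$ for $i\notin F$.

Any $f\in C^\infty(\Delta)$, that is, smooth up to the boundary, is tame, and $\mathcal Lf$ is continuous on $\Delta$. The next lemma uses such functions to turn inequalities between averages into pointwise inequalities.

**Lemma 1.** *Let $\Gamma$ be a union of closed faces of $\Delta$, and let $H$ be continuous on $\Delta$. Suppose $\int H\,d\pi_F<0$ for every $\pi_F$ that exists and is carried by $\Gamma$. Then $H+\mathcal Lf<0$ on $\Gamma$ for some $f\in C^\infty(\Delta)$.*

*Proof.* See Appendix A. □

Let $p(m)$ be the sum of all products of $K$ distinct shares. If $m_{(K)}$ is the $K$-th largest share, then $m_{(K)}^K\le p(m)\le Cm_{(K)}$.

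**Proposition 4.** *There are $\alpha>0$ and a continuous function $\Psi$ of interior shares, with $b\,p^{-\alpha}\le\Psi\le Cp^{-\alpha}$, such that for all $\delta$ close enough to one*
$$E\Psi(\mu')\le(1-b\varepsilon^2)\Psi(\mu)+C\varepsilon^2.\tag{14}$$

*Proof.* If $K=1$, take $\Psi=1$. Otherwise let $\Phi=-\log p(m)$, which is tame. Let $q_i$ be the fraction of $p$ contributed by products that contain $m_i$. Then $q_i\in[0,1]$ and $\sum_iq_i=K$. We have $\Phi=K\log\sum_j\mu_j-\log p(\mu)$, and $p(\mu)$ is affine in each $\mu_i$. Hence
$$2\mathcal L\Phi=\sum_i\sigma_i^2q_i^2-K\Lambda\le\sum_i\sigma_i^2q_i-K\Lambda=2H-\sum_i(\sigma_i^2-\sigma_P^2)(1-q_i),\tag{15}$$
where
$$2H=\sum_i(\sigma_i^2-\sigma_P^2)+K(\sigma_P^2-\Lambda).$$

The quantity $m_i(1-q_i)p$ is a sum of products of $K+1$ distinct shares, each at most $p\,m_{(K)}$. So $m_i(1-q_i)\le Cp^{1/K}$. Also $\sigma_i\to\sigma_P$ uniformly as $m_i\to0$. The last sum in (15) therefore tends to zero uniformly as $p\to0$.

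The set $\Gamma=\{p=0\}$ is the union of the faces with $k<K$ agents. For such a face, whenever $\pi_F$ exists,
$$\int2H\,d\pi_F=(K-k)(\sigma_P^2-\lambda_k)<0$$
by Definition 3. Take $f$ from Lemma 1. By (15) and continuity, there is $b>0$ such that $\mathcal L(\Phi+f)\le-b$ wherever $p\le b$.

Let $\Psi=e^{\alpha(\Phi+f)}$. Choose $\alpha$ small, and then $\varepsilon$ small. Where $p\le b$, (12) gives $E\Psi(\mu')\le(1-\alpha b\varepsilon^2/2)\Psi(\mu)$. Elsewhere $\Psi$ is bounded, and its expected change is $O(\varepsilon^2)$. □

We can now prove the main result. Let $c_{(K),t}$ be the $K$-th largest consumption at date $t$.

**Theorem 1.** *Let Assumption 1 hold in the economy of Section 3. There are $\bar\delta<1$, $\alpha>0$ and $C<\infty$ such that, for every $\delta\in(\bar\delta,1)$ and $\mu_0\in\mathbb R^I_{++}$, the optimal plan is unique and has the following properties.*

*(i) Almost surely, exactly $K=\min\{I,k^*\}$ agents survive. Each survivor has $\limsup_tc_{i,t}=1$. The consumption of every other agent converges to zero exponentially fast.*

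*(ii) $\limsup_tE[c_{(K),t}^{-\alpha}]\le C$.*

*(iii) If $K=I$, the shares have an invariant distribution on the interior of $\Delta$. Moreover $\pi_I$ exists, and any choice of such distributions converges weakly to it as $\delta\to1$.*

*Proof.* Uniqueness follows from Propositions 2 and 3. Iterating (14) gives $\limsup_tE\Psi(\mu_t)\le C/b$. Since $c_{(K),t}\ge b\,p(m_t)^a$, this proves (ii), after renaming $\alpha$ and $C$.

Let $K=I$. Then $\Psi$ has compact sublevel sets in the interior of $\Delta$. The time averages of the laws of $m_t$ are tight, and by the Feller property their limit points are invariant. Iterating (14) and truncating $\Psi$ shows that $\Psi$ has mean at most $C/b$ under every interior invariant distribution. These distributions are thus tight as $\delta\to1$. For smooth $f$ with compact support, (10) gives $Ef(\mu')-f(\mu)=\varepsilon^2\mathcal Lf+O(\varepsilon^3)$. So $\mathcal Lf$ has mean zero under any limit distribution, which must then be $\pi_I$. This proves (iii).

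Part (i) takes three steps.

*Step 1: at least $K$ agents survive.* Outside $\mathcal A=\{\Psi\le2C/b\}$, (14) contracts the mean of $\Psi$ by a fixed factor. Hence $\mathcal A$ is visited infinitely often almost surely. On $\mathcal A$ the $K$ largest shares are bounded away from zero.

By (10), the lowest shock raises $\log\mu_i$ by at least $b\varepsilon$, and the highest shock lowers it by at least $b\varepsilon$. For small $\varepsilon$, no shock moves it by more than one. This allows the weights to be steered. Fix targets for the log weights within a given distance of their current values. Give each agent the lowest shock when she is below her target and the highest shock otherwise. After a number of periods $T$ that depends only on that distance and on $\delta$, every log weight is within one of its target. This history has probability at least $(\min_lQ_l)^{IT}$.

Suppose agent $i$ holds one of the $K$ largest shares at a visit to $\mathcal A$. For each $n$, her share then exceeds $1-1/n$ within a bounded time, with probability bounded away from zero. By the conditional Borel–Cantelli lemma, any agent who is in this position infinitely often has $\limsup_tm_{i,t}=1$, and hence $\limsup_tc_{i,t}=1$. There are at least $K$ such agents. If $K=I$, this proves (i).

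*Step 2: a group of $K$ agents can leave the others behind.* Now let $K=k^*<I$. By Assumption 1, $\lambda_K<\sigma_P^2$. Fix a set $F$ of $K$ agents. For $j\notin F$ define the tame function
$$\Theta_j=\log m_j-2\sum_{i\in F}\log m_i\ \ge\ \log m_j .$$
The function $2\mathcal L\Theta_j=\Lambda-\sigma_j^2-2\sum_{i\in F}(\Lambda-\sigma_i^2)$ is continuous on $\Delta$. If $F'\subseteq F$ has $k$ members and $\pi_{F'}$ exists, then
$$\int2\mathcal L\Theta_j\,d\pi_{F'}=(\lambda_k-\sigma_P^2)\big(1-2(K-k)\big).$$
For $k=K$ the first factor is negative and the second is positive. For $k<K$ the signs are reversed. So Lemma 1 gives $f_j$ with $\mathcal L(\Theta_j+f_j)<0$ on the closed face spanned by $F$.

Put $\Psi_F=\sum_{j\notin F}e^{\alpha'(\Theta_j+f_j)}$. Since $\Psi_F\ge b\,m_j^{\alpha'}$ for each $j\notin F$, small values of $\Psi_F$ occur only near that face. By (12), we can choose $\alpha'>0$ and $\psi>0$ so that, for small $\varepsilon$,
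$$E\Psi_F(\mu')\le(1-b\varepsilon^2)\Psi_F(\mu)\qquad\text{whenever }\Psi_F(\mu)\le\psi.$$
Start with $\Psi_F\le\psi/2$. By the maximal inequality for supermartingales, $\Psi_F$ never exceeds $\psi$ with probability at least $1/2$. The process $(1-b\varepsilon^2)^{-t}\Psi_F(\mu_t)$, stopped when $\Psi_F$ exceeds $\psi$, is a nonnegative supermartingale and so converges. Hence, with probability at least $1/2$, all shares outside $F$ vanish exponentially.

*Step 3: some group does so almost surely.* At a visit to $\mathcal A$, let $F$ be the agents with the $K$ largest shares. Steer their weights to stay in place, and steer all other weights down by a large fixed factor. This reaches $\{\Psi_F\le\psi/2\}$ with probability bounded away from zero.

So the event that some $I-K$ shares vanish exponentially has conditional probability bounded away from zero at infinitely many dates. By Lévy's zero-one law it has probability one. Together with Step 1, this proves (i). □

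**Discussion of assumptions.** Assumption 1 excludes a tie, which the leading term of (10) cannot resolve. A tie always occurs when $\gamma=2$, since then $\sigma_R=\sigma_P$. The threshold $\bar\delta$ and the constants may depend on $I$, so the theorem does not conflict with immiseration in the continuum. Survival is also compatible with great inequality, because $\alpha$ may be small. We do not claim that the invariant distribution is unique at a fixed $\delta$.

Every weight $\mu_{i,t}$ converges to zero, whatever the value of $k^*$: it is a positive martingale whose proportional changes do not die out. The ratio $\mu_{1,t}/\mu_{2,t}$ is a martingale under the probability with density process $\mu_{2,t}/\mu_{2,0}$, and it converges to zero under that probability. Theorem 1 shows that it need not converge under the true one.

## 6 Applications

If $\sigma_R<\sigma_P$, then $k^*=1$ and Assumption 1 holds. There is also a test for $k^*=\infty$ that requires no invariant distributions.

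Let $\tau^P=\tau[v^{a-1}]$ and $\xi^P_l=\sum_{l'\le l}Q_{l'}\tau^P_{l'}$. Let $E_1$ be expectation under the density proportional to $\theta_l\xi^P_lv^{a-2}$ on each interval $(\theta_l,\theta_{l+1})$. Let $E_2$ be expectation under the distribution with mass proportional to $Q_l\theta_l^a$ at $\theta_l$. Put $\phi_x(v)=(v^a+x)^{\gamma-2}$.

**Proposition 5.** *If $E_1\phi_x>E_2\phi_x$ for all $x\ge0$, then $k^*=\infty$.*

*Proof.* Let $\kappa=v^{a-1}\phi$ with $\phi>0$, and let $\tau=\tau[\kappa]$. The Cauchy–Schwarz inequality and summation by parts give
$$\sigma_P\,\sigma[\kappa]\ge\sum_lQ_l\tau^P_l\tau_l=\sum_{l<S}\xi^P_l(\tau_l-\tau_{l+1})=\sigma_P^2\,\frac{E_1\phi}{E_2\phi}.\tag{16}$$
The constant in the last expression is found by setting $\phi=1$. By (9), $\kappa_{i,\mu}$ corresponds to a positive combination of the functions $\phi_x$, while $\sigma_R$ corresponds to $\phi_0$. So $\sigma_i>\sigma_P$ wherever $m_i>0$. By (13), $\lambda_k>\sigma_P^2$ whenever $\pi_k$ exists. □

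**Example 1 (Two shocks).** When $S=2$, (16) is an equality. Thus $\sigma_R>\sigma_P$ if and only if $E_1\phi_0>E_2\phi_0$.

Let $\gamma<2$ or $\gamma\ge3$. Then $\phi_x=(\phi_0^{1/(\gamma-2)}+x)^{\gamma-2}$ is an increasing concave function of $\phi_0$. It lies above its chord over the range of $\phi_0$, and $E_2$ charges only the endpoints of that range. So $E_1\phi_0>E_2\phi_0$ implies the condition of Proposition 5. For these values of $\gamma$, therefore, $k^*=\infty$ if $\sigma_R>\sigma_P$ and $k^*=1$ if $\sigma_R<\sigma_P$.

Now let the shocks be equally likely, and scale them to be $e^{-d}$ and $e^{d}$. Let $\chi(t)=\sinh(t)/t$, with $\chi(0)=1$. For every $\gamma$, (8) gives
$$\sigma_P=\frac{d\,e^{-d}\chi((1-a)d)}{\cosh(ad)},\qquad\sigma_R=\frac{d\,e^{-d}\chi(ad)}{\cosh((1-a)d)},\qquad\frac{\sigma_R}{\sigma_P}=\frac{\chi(2ad)}{\chi(2(1-a)d)}.$$
The function $\chi$ is strictly increasing in $|t|$. So the ratio exceeds one when $\gamma<2$ and is less than one when $\gamma>2$.

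**Proposition 6.** *Let there be two equally likely shocks and $I\ge2$ sufficiently patient agents. Almost surely, all of them survive if $\gamma<2$, and exactly one survives if $\gamma>2$.*

*Proof.* Apply Theorem 1 with the values of $k^*$ just found. □

**Example 2 (Log utility and many shocks).** Let $\gamma=1$. Let $\vartheta$ have mean one and a positive continuous density on a compact subinterval of $(0,\infty)$. Obtain the shocks by rounding $\vartheta$ to a grid. As the mesh shrinks, (8) gives
$$\sigma_P^2\to\operatorname{Var}\vartheta,\qquad\sigma_R^2\to\operatorname{Var}\log\vartheta.$$
If the first limit is the larger, then $k^*=1$ on fine grids.

Suppose instead that $E(\vartheta-1)^3\le0$, as holds for any symmetric density. We show that $k^*=\infty$ on fine grids. In the limit, $E_2\phi=E[\vartheta\phi(\vartheta)]$, and $E_1$ has density proportional to $E[(1-\vartheta)1_{\{\vartheta\le v\}}]$. The mean of this density is
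$$1+\frac{E(\vartheta-1)^3}{2\operatorname{Var}\vartheta}\le1.$$
Replace $\phi_x$ by its increasing affine transform $\tilde\phi_x(v)=(1+x)(1-v)/(v+x)$, which extends continuously to $x=\infty$. It is convex and decreasing in $v$ and vanishes at $v=1$, and $v\tilde\phi_x(v)$ is concave. Jensen's inequality gives
$$E_1\tilde\phi_x\ge0\ge E_2\tilde\phi_x.$$
The first inequality is strict for finite $x$, and the second is strict for $x=\infty$. By compactness the gap is bounded away from zero on $[0,\infty]$. So the condition of Proposition 5 holds on all sufficiently fine grids.

**Example 3 (Exactly two survivors).** Let $\gamma=1$, $\theta=(e^{-n},1,e^{n^2})$, $Q_1=16n^4q$ and $Q_3=q$. In the two agent economy put $\ell=\log(\mu_1/\mu_2)$ and $x=e^{-\ell}$. As $q\to0$, the ratio $\sigma_1^2/q$ converges, uniformly in $\ell$, to $16n^4d_1^2+d_2^2$, where
$$d_1=e^{-n}\int_{e^{-n}}^1\frac{(1+x)\,dv}{v(v+x)},\qquad d_2=\int_1^{e^{n^2}}\frac{(1+x)\,dv}{v(v+x)}.$$
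We have $d_2\le\min\{n^2,1+\log(1+x)\}$, and $d_2\to n^2$ as $x\to\infty$. Also $d_1\le4ne^{-n}$ for $\ell\le1$, and $d_1\ge(1-e^{-n})/2$ for $\ell\ge n$.

Take $n$ large and then $q$ small. The function $R(\ell)=\sigma_1^2/\sigma_P^2$ then satisfies
$$R\le1.1\ \text{ on }(-\infty,1],\qquad R=O(n^{-2})\ \text{ on }[-n,1],\qquad R\ge3.5\ \text{ on }[n,\infty).$$
In particular $\sigma_R>\sigma_P$. So $k^*\ge2$, and $\pi_2$ exists by Theorem 1(iii) with $I=2$.

Fix a smooth even function $f(\ell)$ with $f'=2$ on $[1,\infty)$. Adding $\int\mathcal Lf\,d\pi_2=0$ to (13) gives
$$\frac{2\lambda_2}{\sigma_P^2}=\int\big[R(\ell)(1+f''-f')+R(-\ell)(1+f''+f')\big]\,d\pi_2.$$
The integrand is even, and for $\ell\ge1$ it equals $3R(-\ell)-R(\ell)$. It is at most $O(n^{-2})$ on $[0,n]$ and negative beyond $n$. Hence $\lambda_2<\sigma_P^2$ for large $n$, and $k^*=2$. In any population of two or more sufficiently patient agents, exactly two survive.

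# Appendix

## A Proofs

*Proof of Proposition 2.* A *multiplier process* assigns an element of $M$ to each history. Together with $\mu_0$, it generates weights and the plan $c_t=c(\rho_t)$.

*Bounds.* Let $Z_i(\mu)=\sum_j(\mu_j/\mu_i)^q$. Consumption $c_i(\rho)$ is at least a constant times $\min_j(\mu_i/\mu_j)^a$. Hence $|y_i(\rho)|+|W_i(\mu)|\le CZ_i(\mu)$. Independence, the inequality $E[z_{j,s_j}^q]\le1$ and (a) give
$$\delta EZ_i(\mu')\le\beta Z_i(\mu)$$
for some $\beta<1$, uniformly on $M$. The tails of the payoff sums are therefore uniformly small. So payoffs at each history are continuous in $\mu_0$ and in the multiplier process, under pointwise convergence. Moreover $|U_i|\le CZ_i$, and so $\mu_i|U_i|\le C\sum_j\mu_j$ at every history.

Call a process *supporting* if, at every history, $\eta\ge0$, each $r_{i,l}$ is nondecreasing in $l$, and the generated plan has $G_{i,l}=0$.

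*A supporting process generates the unique optimum.* Its plan is incentive-compatible because each $\bar y_i$ is nondecreasing. Let $\tilde c$ be any incentive-compatible plan, with payoffs $\tilde U$. Iterating (5) gives
$$\mu_0\cdot\tilde U(\emptyset)\le\varepsilon\sum_{t<T}\delta^tE[\rho_t\cdot u(\tilde c_t)]+\delta^TE[\mu_T\cdot\tilde U_T].$$
Payoffs are bounded above and $E\mu_T=\mu_0$, so the last term has nonpositive upper limit. For the generated plan the display is an equality, and the last term tends to zero by the bounds above. Since $c(\rho_t)$ uniquely maximizes $\rho_t\cdot u(c)$, the generated plan is the unique solution of (4).

*Existence.* For each $n$, use $\eta^{n-1-t}(\mu_t)$ at dates $t<n$, and any element of $M$ afterwards. By (7), $\nabla V_{n-t}(\mu_t)$ is the expected payoff from dates $t$ to $n-1$ plus $\delta^{n-t}E_tW(\mu_n)$. Take a subsequence along which the multipliers converge at every history. By the bounds above, these gradients converge to the payoffs of the limit plan. Equation (6) then gives $G_{i,l}=0$. By (c), the limit process is supporting.

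*The function $\eta^*$.* The optimal plan determines every ratio $\rho_i/\rho_j$. Varying $s_i$ with the other shocks fixed determines $(r_{i,l})_l$ up to scale. Its mean fixes the scale, and it determines $(\eta_{i,l})_l$. So each $\mu_0$ has exactly one supporting process. Let $\eta^*(\mu_0)$ be its first multiplier.

Continuations of supporting processes are supporting, so the multiplier at date $t$ is $\eta^*(\mu_t)$. Rescaling $\mu_0$ leaves a process supporting, which gives homogeneity. Limits of supporting processes are supporting, so $\eta^*$ has a closed graph. Since $M$ is compact, $\eta^*$ is continuous. □

*Proof of Lemma 1.* Suppose no such $f$ exists. Then the affine space $\{H+\mathcal Lf\}$ does not meet the open cone of negative functions in $C(\Gamma)$. By separation, there is a probability $\pi$ on $\Gamma$ with
$$\int H\,d\pi\ge0,\qquad\int\mathcal Lf\,d\pi=0\quad\text{for all }f\in C^\infty(\Delta).$$
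We show that $\pi$ is a mixture of the measures $\pi_F$, which contradicts the hypothesis.

Fix $F$ with at least two members, and let $m_F=\sum_{i\in F}m_i$. Let $\varphi$ be a smooth function of the log ratios of weights within $F$, with compact support. Let $\varrho$ be smooth, equal to one on $(-\infty,-2]$ and zero on $[-1,\infty)$. Set
$$f_n=\varphi\cdot\varrho\big(n^{-1}\log(1-m_F)\big),$$
reading the second factor as one where $m_F=1$. This factor vanishes near $m_F=0$ and is constant near $m_F=1$. So $f_n\in C^\infty(\Delta)$.

The first and second logarithmic derivatives of $f_n$ are bounded uniformly in $n$. On the open face $F$, $\mathcal Lf_n=\mathcal L\varphi$. At every other point of $\Delta$, $\mathcal Lf_n\to0$. By dominated convergence, $\mathcal L\varphi$ integrates to zero over the open face $F$. The restriction of $\pi$ to that face is therefore zero or a multiple of $\pi_F$. The same holds trivially at the vertices, and the open faces partition $\Delta$. □

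*Proof of Proposition 1.* Here $\omega_i=2\eta_{i,1}$ and $\theta_1=1-d$. Let $M$ be given by $0\le\omega_i\le d/\theta_1$. Since $d<1/2$, we have $M\subset\mathcal N$.

For convex $C^1$ functions $V$, the left side of (6) is negative at $\omega_i=0$ and nonnegative at $\omega_i=d/\theta_1$. A minimizer over $M$ therefore solves (6). So Proposition 2 applies with $q$ small. The optimal $\omega_i(\mu)$ is positive. Otherwise agent $i$'s report would affect her current consumption but not the continuation plan, contradicting $G_{i,1}=0$.

*Limits of the multipliers.* As $\rho_1/\rho_2\to0$,
$$\nu(\rho)=\rho_1\log(\rho_1/\rho_2)-\rho_1+O(\rho_1^2/\rho_2).$$
Suppose $V$ is homogeneous of degree one and $V(x,1)=x\log x+Ax+o(x)$ as $x\to0$. At $\mu=(x,1)$, the minimand of Definition 2 is then, uniformly on $M$,
$$x\log x+x\big[\delta A-\varepsilon+f_P(\omega_1)+f_R(\omega_2)\big]+o(x),\tag{17}$$
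where
$$f_P=\varepsilon E[r\log r]+\delta E[z\log z],\qquad f_R=-\varepsilon E[\log r]-\delta E[\log z],$$
with $r=1\mp\tilde d$ and $z=1\pm\omega$. The function $\overline V$ has an expansion of the assumed form, and so every $V_n$ has one.

Use the distance $\sup_\mu|V-\tilde V|/\min\{\mu_1,\mu_2\}$. By these expansions and symmetry, $V_0$ and $V_1$ are at finite distance. Since $E\min_i\mu'_i\le\min_i\mu_i$, minimization over $M$ contracts this distance by the factor $\delta$. So $V_n$ converges to a function $V_\infty$ with an expansion of the same form.

The optimal multipliers are limits of minimizers, so they minimize (17) with $V=V_\infty$. The functions $f_P$ and $f_R$ are strictly convex. Their minimizers $\omega_P$ and $\omega_R$ are interior and satisfy (2). Hence $(\omega_1,\omega_2)\to(\omega_P,\omega_R)$ as $x\to0$.

*Comparison.* Put $t_1=\operatorname{artanh}\omega_P$ and $t_2=\operatorname{artanh}(d-\theta_1\omega_P)$. By (2), $\delta t_1=\varepsilon\theta_1t_2$. With $\chi(t)=\sinh(t)/t$,
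$$f_R'(\omega_P)=\delta t_1\big[\chi(2t_1)-\chi(2t_2)\big].$$
So $\omega_R-\omega_P$ has the sign of $t_2-t_1$. This is the sign of $\delta-\varepsilon\theta_1$, and hence of $\delta-\delta^*$.

*The long run.* The process $\ell_t=\log(\mu_{1,t}/\mu_{2,t})$ has bounded increments, with conditional mean (1). The functions $\omega_i$ are continuous and positive, with positive limits at both ends. They are thus bounded away from zero, and $\ell_t$ can be driven in either direction as in the proof of Theorem 1.

If $\delta>\delta^*$, the drift of $|\ell_t|$ is negative and bounded away from zero when $|\ell_t|$ is large. For small $\alpha$, it follows that
$$E_te^{\alpha|\ell_{t+1}|}\le\beta e^{\alpha|\ell_t|}+C$$
with $\beta<1$. Iteration gives the moment bound in (i). Step 1 of the proof of Theorem 1 gives the rest of (i).

If $\delta<\delta^*$, that drift is positive and bounded away from zero. For small $\alpha$ and large $|\ell_t|$, we then have $E_te^{-\alpha|\ell_{t+1}|}\le\beta e^{-\alpha|\ell_t|}$ with $\beta<1$. From every state, $|\ell_t|$ exceeds any fixed level within a bounded time, with probability bounded away from zero. The arguments of Steps 2 and 3 give $|\ell_t|\to\infty$ almost surely. Since increments are bounded, $\ell_t$ eventually keeps one sign. This proves (ii). □

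## References

Atkeson, A. and R. Lucas (1992). On efficient distribution with private information. *Review of Economic Studies 59*.

Atkeson, A. and R. Lucas (1995). Efficiency and equality in a simple model of efficient unemployment insurance. *Journal of Economic Theory 66*.

Banner, A., R. Fernholz, and I. Karatzas (2005). Atlas models of equity markets. *Annals of Applied Probability 15*.

Benaïm, M. (2018). Stochastic persistence. Working paper.

Bloedel, A., R. V. Krishna, and O. Leukhina (2025). Insurance and inequality with persistent private information. *Econometrica 93*.

Borovička, J. (2020). Survival and long-run dynamics with heterogeneous beliefs under recursive preferences. *Journal of Political Economy 128*.

Carrasco, V., W. Fuchs, and S. Fukuda (2019). From equals to despots: The dynamics of repeated decision making in partnerships with private information. *Journal of Economic Theory 182*.

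d'Aspremont, C. and L.-A. Gérard-Varet (1979). Incentives and incomplete information. *Journal of Public Economics 11*.

Espino, E., J. Kozlowski, and J. Sánchez (2018). Investment and bilateral insurance. *Journal of Economic Theory 176*.

Ethier, S. and T. Kurtz (1986). *Markov Processes: Characterization and Convergence*. Wiley.

Farhi, E. and I. Werning (2007). Inequality and social discounting. *Journal of Political Economy 115*.

Fudenberg, D., D. Levine, and E. Maskin (1994). The folk theorem with imperfect public information. *Econometrica 62*.

Green, E. (1987). Lending and the smoothing of uninsurable income. In E. Prescott and N. Wallace (Eds.), *Contractual Arrangements for Intertemporal Trade*. University of Minnesota Press.

Hening, A. and D. Nguyen (2018). Coexistence and extinction for stochastic Kolmogorov systems. *Annals of Applied Probability 28*.

Khasminskii, R. (2012). *Stochastic Stability of Differential Equations* (2nd ed.). Springer.

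Marcet, A. and R. Marimon (2019). Recursive contracts. *Econometrica 87*.

Messner, M., N. Pavoni, and C. Sleet (2012). Contractive dual methods for incentive problems. IGIER Working Paper 466.

Olszewski, W. and M. Safronov (2020). Efficient dynamic allocations in endowment economies with linear utilities and private information. Working paper.

Pavoni, N., C. Sleet, and M. Messner (2018). The dual approach to recursive optimization: Theory and examples. *Econometrica 86*.

Schreiber, S., M. Benaïm, and K. Atchadé (2011). Persistence in fluctuating environments. *Journal of Mathematical Biology 62*.

Thomas, J. and T. Worrall (1990). Income fluctuation and asymmetric information: An example of a repeated principal-agent problem. *Journal of Economic Theory 51*.

Wang, C. (1995). Dynamic insurance with private information and balanced budgets. *Review of Economic Studies 62*.

Zhao, R. (2007). Dynamic risk-sharing with two-sided moral hazard. *Journal of Economic Theory 136*.
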